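# The Limits of Fractional Negligibility for the Integrality Gap of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barta, Mastrolilli, Vercesi, and Villa associate an asymptotic integrality gap with each fractional vertex of the subtour elimination polytope, and prove the bound $4/3$ for the vertices they call *fractional negligible*. We show how far this result can be extended. As in their work, the gap of a vertex is maximized over all metric costs. Let $\alpha$ be the unknown worst-case gap. For every rational $t$ with $1<t<\alpha$, we prove that it is NP-hard to distinguish vertices of asymptotic gap at most $t$ from vertices whose gap exceeds $t$ by a constant depending on $t$. The same construction shows that recognizing fractional negligibility is NP-complete. It also shows that, unless P = NP, the bound $4/3$ for *any* polynomial-time recognizable class containing the fractional negligible vertices implies the full $4/3$-conjecture. Finally, we construct $n$-node vertices that are not fractional negligible and have gap at least $4/3-2/n-O(\log n/n^2)$, matching the conjectured extremal instances to first order.

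**Keywords:** Traveling Salesman Problem, Integrality Gap, Fractional Negligibility, Hardness of Approximation

## 1 Introduction

Consider the complete graph $K_n=(V_n,E_n)$, $n\ge3$, with a metric cost $c$ on its edges. The *Traveling Salesman Problem* (TSP) asks for a cheapest Hamiltonian cycle, whose cost we denote by $\mathrm{TSP}(c)$. Its standard relaxation has value $\mathrm{SEP}(c)$, the minimum of $cx$ over the *subtour elimination polytope*

$$P^n_{\rm SEP}=\{x\in\mathbb R_{\ge0}^{E_n}:\ x(\delta(v))=2\ \ \forall v\in V_n,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V_n\},$$

where $\delta(S)$ is the cut defined by $S$. The worst-case integrality gap and the gap of a point $x$ [2, 3] are

$$\alpha:=\sup_{n,\ c\text{ metric}}\frac{\mathrm{TSP}(c)}{\mathrm{SEP}(c)},\qquad \mathrm{Gap}^+(x):=\max_{c\text{ metric}}\frac{\mathrm{TSP}(c)}{cx}.$$

In the second definition, $x$ need not be optimal for $c$. All our results on gaps of vertices use this convention.

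It is known that $4/3\le\alpha<3/2$ [5, 6], and the *$4/3$-conjecture* asserts that $\alpha=4/3$ [7]. The exact gap on $n$ nodes has been computed for $n\le15$ [2, 4]. Benoit and Boyd [2] conjecture that it is always attained by their envelope instances, whose gap is $4/3-2/n+O(1/n^2)$. Zhong [8] proved that these are optimal among instances whose fractional edges form two $1/2$-triangles.

Barta et al. [1] study the limit $\widehat{\rm Gap}$ of the gap of a vertex as its edges of value 1 are subdivided. They call a vertex *fractional negligible* when costs vanishing on its fractional edges suffice to reach this limit, and they prove that such vertices have gap at most $4/3$. They point out that the property may be difficult to verify. They also ask whether it is necessary for attaining the maximum gap on $n$ nodes (their Question 1), and propose studying the speed of convergence to $4/3$.

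### Our contribution

**A threshold at the true integrality gap.** Fix a rational $t>1$. If $t\ge\alpha$, every fractional vertex has asymptotic gap at most $t$. If $t<\alpha$, we prove that deciding this inequality is NP-complete, and remains NP-hard with a constant margin depending on $t$ (Theorem 5.4). The proof does not require knowing $\alpha$.

**A barrier to extending the $4/3$ bound.** Recognizing fractional negligible vertices is NP-complete (Theorem 5.5). One might hope to replace them by a larger class that is easy to recognize and still obeys the bound. Unless P = NP, such a class exists only if the $4/3$-conjecture is true (Corollary 5.6).

**Fast convergence without fractional negligibility.** For all large $n$, we construct a vertex of $P^n_{\rm SEP}$ that is not fractional negligible and has gap at least $4/3-2/n-O(\log n/n^2)$ (Theorem 6.2). The examples of such vertices cited in [1] are the donuts of Boyd and Sebő [9], whose published costs give $4/3-\Theta(n^{-1/2})$. Our example does not settle Question 1, but it shows that the property is unnecessary for reaching the best known first-order rate.

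The closest complexity result we know is due to Papadimitriou and Yannakakis [10]: testing whether a point is a convex combination of tours is NP-complete. This corresponds to $t=1$, where the question is trivial for vertices. Worst-case costs for a given vertex are computed in [2, 3, 11], and Singh [12] proved that the integrality gap of a given graph is hard to approximate for vertex cover.

The difficulty in our setting is to place the hardness at a prescribed, possibly unknown, level. Putting a high-gap instance next to a hard one fails, because the maximum over costs sees only the part with the larger gap. Our main tool is an *insulator*, a gadget that supplies connectivity to the relaxation and none to the tours.

### Outline

Section 2 collects the background. Section 3 converts weighted graphs into vertices while controlling the gap, and Section 4 constructs insulators. Section 5 proves the complexity results. Section 6 presents the fast-converging vertices, and Section 7 concludes.

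## 2 Background material

Graphs have *nodes* and polytopes have *vertices*. A point $x$ is identified with its weighted support graph. An edge is a *1-edge* if $x_e=1$, and is *fractional* if $0<x_e<1$. A *walk* in a multigraph is a vector $w$ of non-negative integer edge multiplicities with even degrees and connected, spanning support. A multiplicity of at least 3 can be lowered by 2, so only finitely many walks matter in the optimization problems below.

### 2.1 Preliminaries on the Asymptotic Framework

**Definition 2.1** (From [1]) Let $x$ be a fractional vertex. Replacing every maximal path of 1-edges by a path with $k$ internal nodes gives $x_k$, and $\hat x:=x_0$. Contracting all fractional edges of $\hat x$ gives the multigraph $\tilde x$. Set

$$\widehat{\rm Gap}(\hat x):=\max_{c\ge0,\ c\ne0}\ \min_w\frac{cw}{c\hat x},$$

where $w$ ranges over the walks of $\hat x$ that use every 1-edge. The quantity $\widetilde{\rm Gap}(\tilde x)$ is defined in the same way on $\tilde x$, all of whose edges are 1-edges.

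**Theorem 2.2** (Restated from [1, Theorem 3.3 and Lemmas 4.3, 4.6]) *Let $x$ be a fractional vertex. Then $\mathrm{Gap}^+(x)\le\widehat{\rm Gap}(\hat x)=\lim_k\mathrm{Gap}^+(x_k)$, and in particular $\widehat{\rm Gap}(\hat x)\le\alpha$. Moreover, $\widetilde{\rm Gap}(\tilde x)\le\widehat{\rm Gap}(\hat x)$, with equality if and only if $x$ is fractional negligible.*

Let $\lambda(x)$ be the smallest odd number that is the size of a cut of $\tilde x$, with $\lambda(x)=\infty$ if all cuts are even. The subtour constraints give $\lambda(x)\ge3$, and $\lambda(x)$ is computable in polynomial time [13]. The next lemma applies the argument of [1, Lemmas 4.8 and 5.4] to odd cuts of any size.

**Lemma 2.3** *For every fractional vertex, $\widetilde{\rm Gap}(\tilde x)=1+1/\lambda(x)$. Hence $x$ is fractional negligible if and only if $\widehat{\rm Gap}(\hat x)\le1+1/\lambda(x)$.*

*Proof* Let $T$ be the set of odd-degree nodes of $\tilde x$. A cheapest walk using every edge consists of all edges and a cheapest $T$-join. This settles the case $T=\emptyset$. Otherwise, the $T$-cuts are exactly the cuts of odd size, so the constant vector $1/\lambda(x)$ dominates a convex combination of $T$-joins [14]. This proves the upper bound. Unit costs on a smallest odd cut, and zero costs elsewhere, attain it. ∎

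### 2.2 Preliminaries on networks

**Definition 2.4** (Network, $\rho$) A *network* $z$ is a connected loopless multigraph on at least two nodes, with positive rational weights $z_e$. We write $\rho(z)$ for the least $r$ such that some probability distribution over its walks satisfies $\mathbb E w\le rz$.

Identifying nodes and deleting the resulting loops cannot increase $\rho$. Merging parallel edges and adding their weights preserves $\rho$, since each use of the merged edge can be assigned to an original edge with probability proportional to its weight.

The following duality is standard [7, 15].

**Lemma 2.5** *Every network satisfies*

$$\rho(z)=\max_{c\ge0,\ c\ne0}\ \min_w\frac{cw}{cz}.$$

*For $x\in P^n_{\rm SEP}$, we have $\rho(x)=\mathrm{Gap}^+(x)$. For a fractional vertex, $\widehat{\rm Gap}(\hat x)$ is the least $r$ such that some distribution over walks using every 1-edge has mean at most $r\hat x$.*

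*Proof* The first and last statements follow from linear programming duality. For a metric cost, every walk can be shortcut to a tour, so $\mathrm{Gap}^+(x)\le\rho(x)$. Conversely, let $c\ge0$ be a cost on the support of $x$, and let $c'$ be its shortest-path metric. Then $c'x\le cx$ and $\mathrm{TSP}(c')=\min_w cw$. ∎

## 3 From networks to vertices

Our reduction first produces a network, which must then be turned into a vertex. We follow the construction of the fundamental points of Carr and Vempala [15], replacing nodes by cycles so that the fractional edges form one Hamiltonian cycle. Such a replacement cannot decrease the gap. To keep the gap from increasing, we divide each cycle into short *ports* and let each walk use only one of them.

**Lemma 3.1** *Fix a rational $t>1$. Let $z$ be a network with edge set $E$ and all cuts of weight at least 2, and let $D$ be a positive integer with $Dz$ integral. In time polynomial in $D\,z(E)$, one can construct a fractional vertex $x=\hat x$ such that*

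$$\rho(z)\le\mathrm{Gap}^+(x)\le\widehat{\rm Gap}(\hat x)\le\max\{\rho(z),t\}.\tag{1}$$

*Proof* Attach a new node $o$ by a single edge of weight 2. This does not decrease $\rho(z)$ and does not change $r:=\max\{\rho(z),t\}$, so we work with the enlarged network. Choose an integer $Q\ge3$ with $1+1/Q\le t(1-1/Q)$, and put $\varepsilon:=1/(2DQ^2)$.

*Construction.* Replace each node $v$ by ports $(v,1),\dots,(v,Q)$. For every edge $e=uv$ and all $i,j$, join $(u,i)$ to $(v,j)$ by $2Dz_e$ parallel *links*. Thus $e$ gives rise to $z_e/\varepsilon$ links in total.

This multigraph is connected and has even degrees, so it has an Euler circuit. For each passage of the circuit through a port, create two nodes joined by an edge, called a *slot*. Attach the entering link to one of them and the leaving link to the other. Join all slots belonging to $v$ by additional edges into a cycle $R_v$, called a *ring*, so that the slots of each port are consecutive. Each port is now a subpath of its ring.

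Let $x$ equal $\varepsilon$ on links, $1-\varepsilon$ on slots, and 1 on the other ring edges. Every node meets one edge of each type, so the degree constraints hold and $x=\hat x$.

*Feasibility.* A cut $\delta(S)$ contains an even number of edges from each ring. If it contains no ring edge, its value is that of a cut of $z$. If it contains at least four, its value is at least $4(1-\varepsilon)\ge2$.

Otherwise it splits just one ring $R_v$, which contributes at least $2-2\varepsilon$. Since $Q\ge3$, some port of $v$ is not split, and we may assume that it lies outside $S$. If $S$ contains the ring of a neighbor of $v$, at least two links at this port are cut. If not, all links at $S\cap R_v$ are cut. There are at least two of these, unless $S\cap R_v$ is a single node, in which case all three edges at that node are cut. In every case $x(\delta(S))\ge2$.

*Extremality.* Suppose that $x=(x'+x'')/2$ with $x',x''$ feasible. Then $x'$ agrees with $x$ on the edges of value 0 or 1. Links and slots alternate along a single cycle, so the degree constraints give all links a common value in $x'$. The cut $\delta(R_o)$ consists of links and has value 2 in $x$, hence also in $x'$. Thus the common value is $\varepsilon$, and $x'=x$.

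*The gap.* Contracting the rings and merging parallel edges recovers $z$, so $\rho(z)\le\mathrm{Gap}^+(x)$.

For the upper bound, sample a walk $w$ of $z$ from a distribution with mean at most $rz$. Independently choose one uniformly random port for every node. Replace each copy of $e=uv$ in $w$ by a uniformly random link of $e$ between the chosen ports, and add every ring once. The nodes of odd degree lie in the chosen ports, with an even number in each. Correct their parities by adding a second copy of suitable edges within these subpaths.

The result is a walk using every 1-edge. Each link of $e$ has mean multiplicity $\varepsilon\,\mathbb Ew_e/z_e\le r\varepsilon$. Each ring edge has mean multiplicity at most $1+1/Q\le t(1-\varepsilon)$. Lemma 2.5 now gives (1). ∎

These walks use each 1-edge between consecutive ports exactly once. This lets us insert an odd cut of any prescribed size.

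**Lemma 3.2** *Let $\ell\ge3$ be odd and let $t=1+1/\ell$. In Lemma 3.1, one can additionally require $\lambda(x)=\ell$.*

*Proof* Start with a prism: two cycles $a_1\dots a_\ell$ and $b_1\dots b_\ell$ of $1/2$-edges, joined by the 1-edges $a_ib_i$, called *rungs*. Subdivide the two cycle edges at $a_1$ by nodes $p,q$, keeping the value $1/2$ on all four resulting edges, and add the 1-edge $pq$. Call the result $g$. Its support is 3-edge-connected. Its cuts have integer values, since the $1/2$-edges form cycles. Hence every cut has value at least 2.

We construct a distribution of walks with mean at most $tg$, each using every rung and using $pq$ exactly once. Choose a uniformly random node $v$ of the original prism. Since $\ell-1$ is even, a zigzag cycle passes through all the other nodes and uses every rung except the one at $v$. Add that rung twice. By symmetry, each rung has mean $1+1/\ell$ and each cycle edge has mean $1/2$. Extend this walk inside the triangle $a_1pq$ as follows:

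- If $v\notin\{a_1,b_1\}$, use the path $pqa_1$ or $qpa_1$, as required by the degrees.
- If $v=a_1$, use the whole triangle.
- If $v=b_1$, use $pq$ once and a uniformly chosen one of $pa_1,qa_1$ twice.

The edges $pa_1,qa_1$ have total mean $1+1/\ell$, shared equally by symmetry. This gives the required distribution.

Now take the vertex of Lemma 3.1 and a 1-edge $p'q'$ between two ports of a ring other than $R_o$. Replace $pq$ and $p'q'$ by the 1-edges $pp'$ and $qq'$, and call the combined point $x$.

A cut splitting both parts receives at least 1 from each. A cut splitting only one part contains a new edge whenever it would have contained the deleted one. The cut between the parts has value 2. Hence $x$ is feasible. It is a vertex, because the previous argument determines links and slots, and the degree constraints determine the values on the two odd cycles.

The walks of the two parts use their deleted edges exactly once. They remain connected after the deletion, since Eulerian graphs have no bridges. Joining them by $pp'$ and $qq'$ proves the upper bound in (1). The lower bound again follows by contraction. Finally, apart from loops, $\tilde x$ is a path on three nodes with edge multiplicities $\ell$ and 2, so $\lambda(x)=\ell$. ∎

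## 4 Insulators

To use Lemma 3.1 at threshold $t$, we need hard instances of the question "is $\rho(z)\le1$?" in which every cut has weight at least $2t$. We therefore want to raise the weight of all cuts without helping the walks. This section shows that any instance of gap at least $t$ provides a way to do so.

**Definition 4.1** (Partial walk, $\tau$) Consider a network with two distinct *terminals* $a,b$. A *partial walk* is a vector of non-negative integer multiplicities in which every non-terminal has even degree and is connected to a terminal. Set

$$\tau(w):=\begin{cases}0&\text{if $a$ and $b$ are not connected in }w,\\ 1&\text{if they have odd degree},\\ 2&\text{if they are connected and have even degree.}\end{cases}$$

These cases are exclusive and exhaustive, since every component has an even number of odd-degree nodes. A distribution of partial walks is *admissible* if its mean is at most the weight vector of the network.

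**Remark 4.2** Attach a two-terminal network to a graph $G$ by identifying its terminals with the ends of an edge $e$. Every walk of the enlarged graph restricts to a partial walk $u$ of the attached network. Exchanging $u$ with $\tau(u)$ copies of $e$, in either direction, preserves degree parities and connectivity among the nodes of $G$. It therefore maps walks to walks. If $G$ has terminals, it also maps partial walks to partial walks and preserves $\tau$.

**Lemma 4.3** *Let $1<t<\alpha$. There are a two-terminal network $B$ and a rational $\kappa\in[0,1)$ such that:*

1. *cuts separating the terminals have weight at least $t$, and all other cuts have weight at least $2t$;*
2. *admissible distributions exist, all of them have $\tau\in\{0,1\}$ almost surely, and the maximum of $\mathbb E\tau$ over them is $\kappa$.*

*Proof* Let $n$ be smallest such that some $x\in P^n_{\rm SEP}$ has $\mathrm{Gap}^+(x)\ge t$. Then $n\ge4$. We may take $x$ to be a vertex, since every cost is minimized at a vertex. Put $r:=\rho(x)\ge t$, which is rational. By Lemma 2.5, choose $c\ge0$ with $\min_w cw=r\,cx>0$. Every vertex has a 1-edge [16], so let $f=ua$ be one.

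We claim that $c_f>0$. Otherwise, contract $f$. Every walk of the contracted network lifts at no cost, by adding one or two copies of $f$. Hence that network has $\rho\ge r$. After merging parallel edges it is a point of $P^{n-1}_{\rm SEP}$, contradicting the choice of $n$.

Obtain $B$ from the network $rx$ by detaching $f$ from $a$ and attaching it to a new node $b$. The terminals are $a,b$. A cut not separating them is a cut of $rx$. A cut separating them either contains $f$, or is a cut of $rx$ with $f$ removed. In both cases its weight is at least $r$. This proves property 1.

The partial walks of $B$ are exactly the walks of $x$, so an admissible distribution exists. Every admissible distribution satisfies $\mathbb E\,cw\le r\,cx$. Consequently it is supported on walks of minimum cost, and equality holds. Since $c_f>0$, this gives $\mathbb Ew_f=r$.

A walk of minimum cost has $w_f\le2$. If it had $\tau=2$, then $w_f=2$ and $u$ would be connected to $a$ without using $f$. Deleting both copies of $f$ would leave a cheaper walk. Thus $\tau\in\{0,1\}$, with $\tau=1$ exactly when $w_f=1$. It follows that

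$$r=\mathbb Ew_f\le2-\Pr[w_f=1]=2-\mathbb E\tau.$$

The maximum $\kappa$ of $\mathbb E\tau$ is therefore at most $2-r<1$. It is attained and rational, being the value of a rational linear program. ∎

Thus $B$ contributes at least $t$ to a cut separating its terminals, while serving the walks only as an edge of weight $\kappa<1$. We now reduce this service to zero.

**Lemma 4.4** (Insulator) *Let $1<t<\alpha$. There is a two-terminal network $I$, with all cuts of weight at least $2t$, that has an admissible distribution and in which every admissible distribution has $\tau=0$ almost surely.*

*Proof* Take $B,\kappa$ from Lemma 4.3, and choose $m\ge2$ with $1-1/m>\kappa$. Build a ladder $L$ from two paths between terminals $a,b$,

$$a,u_1,v_1,\dots,u_m,v_m,b\qquad\text{and}\qquad a,u'_1,v'_1,\dots,u'_m,v'_m,b.$$

Give weight $1-1/m$ to the edges $u_iv_i$ and $u'_iv'_i$, and weight 1 to the other path edges. Add edges $u_iu'_i$ and $v_iv'_i$ of weight $1/m$.

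To obtain an admissible distribution of $L$, choose $i$ uniformly, take both paths, and exchange $u_iv_i,u'_iv'_i$ for $u_iu'_i,v_iv'_i$. Its multiplicities are 0 or 1, and its mean equals the weights.

Now consider any admissible distribution of $L$. A partial walk crosses the cut of any nonempty set of non-terminals at least twice. The cuts of $\{v_1\}$, $\{u_2\}$ and $\{v_1,u_2\}$ have weight 2, so each is almost surely crossed exactly twice. Hence $v_1u_2$ is used exactly once, and likewise $v'_1u'_2$.

These two edges form a cut separating the terminals, and all such cuts are crossed with the same parity. Therefore $N_i:=w_{u_iv_i}+w_{u'_iv'_i}$ is even for every $i$. At most one $N_i$ vanishes, since otherwise some nodes reach neither terminal. Thus $\sum_iN_i\ge2(m-1)$, whereas admissibility gives $\mathbb E\sum_iN_i\le2(m-1)$. Almost surely, then, one $N_i$ vanishes and $\tau=0$.

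Obtain $I$ from $L$ by attaching a copy of $B$ to the ends of each path edge and lowering that edge's weight by $\kappa$. The two paths form a cycle through all nodes of $L$. So a cut splitting these nodes separates the terminals of at least two copies of $B$. Any other cut splits a copy of $B$ without separating its terminals. In both cases its weight is at least $2t$.

By Remark 4.2 and the definition of $\kappa$, an admissible distribution of $I$ yields an admissible distribution of $L$ with the same $\tau$. Hence $\tau=0$ almost surely.

It remains to construct an admissible distribution of $I$. Fix an admissible distribution $\mu$ of $B$ with $\Pr[\tau=1]=\kappa$, and sample a partial walk of $L$ from the distribution given above. Mark each used path edge $e$ with probability $\kappa/L_e$, where $L_e$ is its weight in $L$. Its overall probability of being marked is then $\kappa$. If $e$ is marked, delete it and sample its copy of $B$ from $\mu$ conditioned on $\tau=1$. Otherwise, sample that copy from $\mu$ conditioned on $\tau=0$. Each copy of $B$ has distribution $\mu$, and $e$ has mean $L_e-\kappa$, as required. ∎

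**Remark 4.5** For $\sigma\ge0$, let $\varphi(\sigma)$ be the maximum of $\mathbb E\tau$ over distributions of partial walks of $I$ whose mean is at most $1+\sigma$ times the weights. Then $\varphi(\sigma)\to0$ as $\sigma\to0$. Indeed, we may restrict to the finitely many partial walks with multiplicities at most 2, and every limit of such distributions as $\sigma\to0$ is admissible.

## 5 The complexity of fractional negligibility

We first construct hard networks without any requirement on their cuts, and then attach insulators.

### 5.1 Hard networks

**Theorem 5.1** (Restated from [17, 18]) *There are constants $d$ and $\gamma>0$ for which it is NP-hard to distinguish the following graphs $H$ of maximum degree at most $d$:*

- *YES: $H$ is 3-colorable;*
- *NO: every assignment of three colors leaves at least $\gamma|E(H)|$ edges monochromatic.*

The next reduction follows the classical route from coloring through exact cover to Hamiltonian cycles [19]. Permuting the colors lets us specify an average of three solutions without knowing any of them.

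**Lemma 5.2** *There is a constant $\eta>0$ and a polynomial-time construction of a network $y$ from $H$, with weights in $\{1/3,2/3,1\}$, such that $\rho(y)\le1$ in the YES case and $\rho(y)\ge1+\eta$ in the NO case.*

*Proof* Assume that $H$ has $h\ge1$ edges and no isolated nodes. Take as *elements* the nodes $v$ of $H$ and the pairs $(e,i)$ with $e\in E(H)$ and $i\in\{1,2,3\}$. Define the sets

$$S_{v,i}:=\{v\}\cup\{(e,i):e\ni v\},\qquad S_{e,i}:=\{(e,i)\}.$$

Every element belongs to exactly three sets.

For each element, create a hexagon alternating between 1-edges and slots of weight $2/3$, with one slot for each set containing it. Create also a *root cycle* of the same alternating form, with one slot for every set. A set $S$ now owns a root slot $p_0q_0$ and hexagon slots $p_1q_1,\dots,p_jq_j$, where $j=|S|$. Add the links $q_0p_1,q_1p_2,\dots,q_jp_0$, each of weight $1/3$.

These links and slots form an even cycle, the *switch* of $S$. A walk turns the switch *on* if it uses each link once and no slot, and *off* if it uses each slot once and no link.

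*YES case.* A proper coloring determines an exact cover of the elements: select $S_{v,i}$ if $v$ has color $i$, and $S_{e,i}$ if neither end of $e$ has color $i$. Take all 1-edges, turn the selected switches on, and turn the others off. Each selected root slot is replaced by a path through the hexagons of its set, so we obtain a Hamiltonian cycle. Over the three cyclic shifts of the colors, every set is selected exactly once. Thus $y$ is the average of three Hamiltonian cycles.

*NO case.* Let $\mathcal U$ consist of all singletons, the pairs of ends of all 1-edges, and the node sets of all hexagons. Each of their cuts has weight 2. There are at most $5h$ elements and $9h$ sets, hence at most $24h$ slots, and so $|\mathcal U|\le77h$.

Fix a walk $w$. Call $U\in\mathcal U$ *bad* if $w(\delta(U))\ne2$, and let $\beta$ be the number of bad sets. Call a switch *clean* if, for every 1-edge $pq$ meeting it, none of $\{p\},\{q\},\{p,q\}$ is bad. These 1-edges are then used exactly once, so the degrees force the switch to be on or off.

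Call an element *clean* if its hexagon is not bad and its three switches are clean. The cut of its hexagon consists of two links from each switch, so exactly one of these switches is on.

Give every clean node $v$ of $H$ the color $i$ for which $S_{v,i}$ is on, and color the other nodes arbitrarily. An edge $e=uv$ is properly colored whenever $u,v,(e,1),(e,2),(e,3)$ are all clean. A bad set spoils one hexagon or at most two switches, hence at most $2(d+1)$ elements. Each element affects at most $d$ edges of $H$. Therefore $2d(d+1)\beta\ge\gamma h$.

Let $c$ be the sum of the incidence vectors of the cuts $\delta(U)$, $U\in\mathcal U$. Then $cy=2|\mathcal U|$, whereas $cw\ge2|\mathcal U|+2\beta$. Lemma 2.5 gives $\rho(y)\ge1+\eta$ with $\eta:=\gamma/(154\,d(d+1))$. ∎

### 5.2 The threshold

**Lemma 5.3** *Fix a rational $t$ with $1<t<\alpha$. There are constants $\sigma>0$ and $D\in\mathbb N$, and a polynomial-time construction of a network $z$ from $H$, with the following properties. All cuts have weight at least 2, $Dz$ is integral, and the weights are bounded by a constant. Moreover, $\rho(z)\le t$ in the YES case and $\rho(z)\ge t+\sigma$ in the NO case.*

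*Proof* Take $y$ from Lemma 5.2 and attach a copy of the insulator $I$ to the ends of each edge. Call the result $y^I$, and put $z:=y^I/t$. Every cut splits some copy of $I$, so every cut of $z$ has weight at least 2. The weights of $z$ belong to a finite set of rationals depending only on $t$. Also, $\rho(z)=t\rho(y^I)$.

In the YES case, combine a distribution of walks with mean at most $y$ with an admissible distribution in each insulator. This gives $\rho(y^I)\le1$.

For the NO case, use Remark 4.5 to choose $\sigma>0$ with $\sigma+3\varphi(\sigma)<\eta$. Suppose that $\rho(y^I)\le1+\sigma$. Applying Remark 4.2 to each insulator gives a distribution of walks of $y$ with

$$\mathbb Ew_e\le(1+\sigma)y_e+\varphi(\sigma)\le\bigl(1+\sigma+3\varphi(\sigma)\bigr)y_e,$$

where we used $y_e\ge1/3$. This contradicts $\rho(y)\ge1+\eta$. Hence $\rho(z)>t(1+\sigma)\ge t+\sigma$. ∎

**Theorem 5.4** *For every rational $t$ with $1<t<\alpha$, there is $\sigma>0$ such that it is NP-hard to distinguish fractional vertices with $\widehat{\rm Gap}(\hat x)\le t$ from those with $\mathrm{Gap}^+(x)\ge t+\sigma$.*

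*Consequently, for a fixed rational $t>1$, deciding whether $\widehat{\rm Gap}(\hat x)\le t$ is NP-complete if $t<\alpha$, and the answer is always yes if $t\ge\alpha$.*

*Proof* For hardness, apply Lemma 3.1 to the network of Lemma 5.3. For membership in NP, Lemma 2.5 and Carathéodory's theorem show that a suitable distribution needs at most $|E(\hat x)|+1$ walks, each with multiplicities at most 2. Given these walks, the existence of suitable probabilities can be checked by linear programming. The case $t\ge\alpha$ follows from Theorem 2.2. ∎

**Theorem 5.5** *Deciding whether a fractional vertex is fractional negligible is NP-complete. More precisely:*

1. *for every fixed odd $\ell\ge5$, it is NP-complete among the vertices with $\lambda(x)=\ell$;*
2. *if $\alpha=4/3$, every vertex with $\lambda(x)=3$ is fractional negligible;*
3. *if $\alpha>4/3$, the problem is NP-complete among the vertices with $\lambda(x)=3$. It is then NP-hard even to distinguish the fractional negligible ones from those with $\mathrm{Gap}^+(x)\ge4/3+\sigma$, for some constant $\sigma>0$.*

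*Proof* By Lemma 2.3, the question is whether $\widehat{\rm Gap}(\hat x)\le1+1/\lambda(x)$. This belongs to NP by the preceding proof. Statement 2 follows from $\widehat{\rm Gap}(\hat x)\le\alpha$.

For statements 1 and 3, put $t:=1+1/\ell$, with $\ell=3$ in the latter. In both cases $t<\alpha$. Apply Lemma 3.2 to the network of Lemma 5.3, obtaining a vertex with $\lambda(x)=\ell$. In the YES case, $\widehat{\rm Gap}(\hat x)\le t$, so $x$ is fractional negligible. In the NO case, $\widehat{\rm Gap}(\hat x)\ge\mathrm{Gap}^+(x)\ge t+\sigma$, so it is not. ∎

**Corollary 5.6** *Assume $\mathrm P\ne\mathrm{NP}$. The $4/3$-conjecture holds if and only if some polynomial-time recognizable class of vertices contains all fractional negligible vertices and contains only vertices with $\mathrm{Gap}^+(x)\le4/3$.*

*Proof* If the conjecture holds, take the class of all vertices. If it fails, a membership test for such a class would solve the NP-hard problem in statement 3 of Theorem 5.5. ∎

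## 6 Fast convergence without fractional negligibility

We now turn to the speed of convergence. The idea is to move an envelope vertex slightly toward a tour, so that a fractional edge crosses its odd cut. The perturbed point is no longer a vertex. We restore extremality with logarithmically many extra nodes, using a construction of Pritchard. Below, $F_1=F_2=1,F_3,\dots$ are the Fibonacci numbers.

**Theorem 6.1** (Restated from [20, Proposition 10]) *For $s\ge4$, the following values define a vertex $f^s$ of $P^{2s}_{\rm SEP}$.*

| Edge | Range | Value |
|---|---|---|
| $(2i-1,2i)$ | $1\le i\le s$ | $1$ |
| $(1,2i)$ | $2\le i\le s-1$ | $F_{s-i}/F_s$ |
| $(2i-3,2i-1)$ | $3\le i\le s$ | $F_{s-i+1}/F_s$ |
| $(2i-4,2i-1)$ | $3\le i\le s$ | $1-F_{s-i+2}/F_s$ |
| $(2,3)$ | | $F_{s-1}/F_s$ |
| $(1,2s)$ | | $1/F_s$ |
| $(2s-2,2s)$ | | $1-1/F_s$ |

We use two features of this vertex. With $\varepsilon:=1/F_s$, node $2s$ has exactly three edges, of values $1$, $\varepsilon$ and $1-\varepsilon$. Moreover, the fractional edges among the other nodes connect all of them: the second and third rows, together with $(2,3)$ and $(4,7)$, already do so.

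**Theorem 6.2** *For every sufficiently large $n$, there is a vertex $x$ of $P^n_{\rm SEP}$ such that $\widetilde{\rm Gap}(\tilde x)=1$ and*

$$\mathrm{Gap}^+(x)\ge\frac43-\frac2n-O\!\left(\frac{\log n}{n^2}\right).$$

*In particular, $x$ is not fractional negligible.*

*Proof* Let $k\ge2$, $s\ge4$ and $\varepsilon=1/F_s$.

*Construction.* Let $x^{\rm env}$ be the envelope vertex [2] with $1/2$-triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the following three paths of 1-edges. For $i=1,2$, a path $P_i$ with $k$ edges joins $a_i$ to $b_i$. The third path begins with $a_3,p,q$ and continues with a path $P_3$ of $k$ edges from $q$ to $b_3$.

Let $T$ be the incidence vector of the tour

$$a_1,\ p,\ a_3,\ a_2\xrightarrow{P_2}b_2,\ q\xrightarrow{P_3}b_3,\ b_1\xrightarrow{P_1}a_1.$$

The point $y:=(1-\varepsilon)x^{\rm env}+\varepsilon T$ is feasible, and its edges $pa_3,pa_1,pq$ have values $1,\varepsilon,1-\varepsilon$. Delete $p$ from $y$ and node $2s$ from $f^s$, and join the loose edges of equal value. Call the result $x$. It has $3k+2s+3$ nodes and satisfies the degree constraints. Let $A$ and $A'$ be the sets of nodes coming from $y$ and $f^s$, respectively.

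*Feasibility.* Contracting $A'$ gives $y$, and contracting $A$ gives $f^s$. So only cuts splitting both sets need checking. If $A$ is split into $A_1,A_2$, the edges between these parts have total value

$$\tfrac12\bigl(x(\delta(A_1))+x(\delta(A_2))-x(\delta(A))\bigr)\ge1.$$

The same holds for $A'$, so the cut has value at least 2.

*Extremality.* Suppose that $x=(x'+x'')/2$ with $x',x''$ feasible. Both give value 2 to $\delta(A)$, so contracting $A$ expresses $f^s$ as a midpoint of feasible points. Hence $x'$ agrees with $x$ on all edges meeting $A'$, as well as on all edges of value 0 or 1. The degree constraint at $q$ then gives $x'_{qb_2}=\varepsilon$. The remaining degree constraints determine both triangles, so $x'=x$.

*The multigraph $\tilde x$.* The fractional edges connect $A'$. They also join $A'$ to $a_1$ and to $q$, and join $q$ to $b_2$. Together with the two triangles, they therefore form one component. Thus $\tilde x$ has a single node, and $\widetilde{\rm Gap}(\tilde x)=1$ by Lemma 2.3.

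*The gap.* Assign cost 1 to each edge of $P_1,P_2,P_3$, cost $k$ to $qb_2$, and cost 0 to the other support edges. Then $cx=(3+\varepsilon)k$.

In any walk, the multiplicities along $P_i$ have a common parity. If it is odd, the path costs at least $k$. If it is even, at most one edge is unused, and the path costs at least $2k-2\ge k$. If all three paths are odd, parity across $\delta(\{b_1,b_2,b_3\})$ forces the use of $qb_2$. Every walk therefore costs at least $4k-2$, and Lemma 2.5 gives

$$\mathrm{Gap}^+(x)\ge\frac{4k-2}{(3+\varepsilon)k}\ge\frac43-\frac2{3k}-\varepsilon.$$

Given $n$, choose the smallest $s\ge4$ with $F_s\ge n^2$ and $3\mid n-2s$, and set $3k=n-2s-3$. Then $s=O(\log n)$ and $\varepsilon\le n^{-2}$, which proves the bound. Since $\widehat{\rm Gap}(\hat x)\ge\mathrm{Gap}^+(x)>1$, Theorem 2.2 shows that $x$ is not fractional negligible. ∎

## 7 Conclusion

We have established two limits of fractional negligibility. As a sufficient condition for the bound $4/3$, it is NP-complete to verify. Unless P = NP, it cannot be relaxed to an efficiently testable sufficient condition without proving the whole $4/3$-conjecture. Behind this lies a threshold phenomenon: bounding the asymptotic gap changes from NP-complete to trivial exactly at $\alpha$.

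The property is also unnecessary for fast convergence. If the Benoit–Boyd conjecture holds, Theorem 6.2 shows that excluding all fractional negligible vertices lowers the maximum of $\mathrm{Gap}^+$ on $n$ nodes by only $O(\log n/n^2)$. Whether it lowers that maximum at all is Question 1 of [1], which remains open.

## References

[1] Barta, J., Mastrolilli, M., Vercesi, E., Villa, T.: An asymptotic framework for the integrality gap of the traveling salesman problem. Preprint (2026)

[2] Benoit, G., Boyd, S.: Finding the exact integrality gap for small traveling salesman problems. *Mathematics of Operations Research* **33**, 921–931 (2008)

[3] Villa, T., Vercesi, E., Barta, J., Mastrolilli, M.: The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most n+6 non-zero components. In: *IPCO*, pp. 128–143 (2026)

[4] Cook, W., Hougardy, S., Petrich, M.: Extending exact integrality gap computations for the metric TSP. arXiv:2603.12995 (2026)

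[5] Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. In: *Combinatorial Optimization II*, pp. 121–134 (1980)

[6] Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In: *FOCS*, pp. 832–843 (2022)

[7] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* **69**, 335–349 (1995)

[8] Zhong, X.: Lower bounds on the integrality ratio of the subtour LP for the traveling salesman problem. *Discrete Applied Mathematics* **365**, 109–129 (2025)

[9] Boyd, S., Sebő, A.: The salesman's improved tours for fundamental classes. *Mathematical Programming* **186**, 289–307 (2021)

[10] Papadimitriou, C.H., Yannakakis, M.: The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences* **28**, 244–259 (1984)

[11] Vercesi, E., Gualandi, S., Mastrolilli, M., Gambardella, L.M.: On the generation of metric TSP instances with a large integrality gap by branch-and-cut. *Mathematical Programming Computation* **15**, 389–416 (2023)

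[12] Singh, M.: Integrality gap of the vertex cover linear programming relaxation. arXiv:1907.11209 (2019)

[13] Padberg, M.W., Rao, M.R.: Odd minimum cut-sets and b-matchings. *Mathematics of Operations Research* **7**, 67–80 (1982)

[14] Edmonds, J., Johnson, E.L.: Matching, Euler tours and the Chinese postman. *Mathematical Programming* **5**, 88–124 (1973)

[15] Carr, R., Vempala, S.: On the Held–Karp relaxation for the asymmetric and symmetric traveling salesman problems. *Mathematical Programming* **100**, 569–587 (2004)

[16] Boyd, S.C., Pulleyblank, W.R.: Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming* **49**, 163–187 (1991)

[17] Petrank, E.: The hardness of approximation: gap location. *Computational Complexity* **4**, 133–157 (1994)

[18] Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. *SIAM Journal on Computing* **32**, 172–195 (2002)

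[19] Karp, R.M.: Reducibility among combinatorial problems. In: *Complexity of Computer Computations*, pp. 85–103 (1972)

[20] Pritchard, D.: k-edge-connectivity: approximation and LP relaxation. arXiv:1004.1917 (2010)
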